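\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtcolorbox{parameterbox}{breakable,colback=white,colframe=black,colbacktitle=black!5,coltitle=black,fonttitle=\bfseries,title={Choice of parameters.},boxrule=0.5pt,arc=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{protocol}[theorem]{Protocol}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Fprod}{F_{\mathrm{prod}}}
\newcommand{\vep}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
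\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\one}{\mathbf 1}

\title{Nearly optimal tolerant product state testing\\ and closest product state learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of copies of an unknown $n$-qudit mixed state needed to decide whether its best fidelity $F$ with a product state is at least $a$ or at most $b$. Bao, Helsen and Nguyen showed that $2^{\widetilde O(\Delta^{-5})}$ copies suffice, where $\Delta=a-b$. We reduce this to $O(\Delta^{-2}\log(2/\Delta))$, for every $n$ and every local dimension $d$, which is optimal up to the logarithm. The running time is $2^{\widetilde O(1/\Delta)}n\poly\log(nd)$. The main ingredient is a sharp inequality: the $k$-copy product test accepts with probability at most $\prod_{j\le k}(F+(1-F)/j)$.

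We also give an algorithm that outputs an $\vep$-optimal product state from $O(nd/\vep+\vep^{-2}\log(1/\vep))$ copies, in time $\widetilde O((nd)^2/\vep+2^{\widetilde O(1/\vep)}nd)$. The previous fixed-parameter tractable learner used $\widetilde O((nd)^2)\,2^{\widetilde O(\vep^{-8})}$ copies. Our copy bound is optimal up to a constant once $nd\ge\vep^{-1}\log(1/\vep)$, even if the input is promised to be a product state.
\end{abstract}

\section{Introduction}

The simplest model for a state $\rho$ of $n$ qudits is a pure product state $\ket\pi=\ket{\pi_1}\otimes\cdots\otimes\ket{\pi_n}$, with unit vectors $\ket{\pi_i}\in\C^d$. How well this model fits is measured by the product fidelity
\begin{equation}
 \Fprod(\rho):=\max_{\pi\text{ product}}\bra\pi\rho\ket\pi .
\end{equation}
Given copies of $\rho$, one can try to test the value of this maximum or to learn a state that nearly attains it. Harrow and Montanaro~\cite{HM13} showed that the case $\Fprod(\rho)=1$ can be tested with a number of copies independent of $n$ and $d$. Bakshi et al.~\cite{BBK24} gave a learner whose cost is polynomial in $n$ at each fixed accuracy. Bao, Helsen and Nguyen~\cite{BHN26} recently gave a dimension-free tester for arbitrary thresholds and a fixed-parameter tractable (FPT) learner. We use their formulation of the two problems.

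\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
The input consists of copies of a density operator $\rho$ on $(\C^d)^{\otimes n}$, with $n\ge1$ and $d\ge2$. The allowed failure probability is $\delta\in(0,1/2)$.

\medskip
\textbf{Problem 1 (Fully tolerant testing).} Given $1\ge a>b\ge0$, accept if $\Fprod(\rho)\ge a$ and reject if $\Fprod(\rho)\le b$. We write $\Delta:=a-b$.

\medskip
\textbf{Problem 2 (Agnostic learning).} Given $\vep\in(0,1/2)$, describe classically a product state $\ket{\widehat\pi}$ with $\bra{\widehat\pi}\rho\ket{\widehat\pi}\ge\Fprod(\rho)-\vep$.
\end{minipage}}
\end{center}

Both algorithms of~\cite{BHN26} use a number of copies that is exponential in the inverse accuracy. For the running time a superpolynomial dependence is expected, because inverse-polynomial accuracy is $\mathsf{NP}$-hard~\cite{BBK24}. We show that the number of copies can be polynomial, and we determine it up to one logarithmic factor.

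\subsection{Results}

\paragraph{Fully Tolerant Testing.} Our main result is the following.

\begin{theorem}[A nearly optimal tolerant tester]\label{thm:tester}
Problem 1 can be solved with
\begin{equation}\label{eq:tester}
 O\!\left(\frac{1-b}{\Delta^2}\left((1-b)\log\frac{2a}{\Delta}+a\log\frac1\delta\right)\right)
 \le O\!\left(\frac1{\Delta^2}\log\frac1{\Delta\delta}\right)
\end{equation}
copies of $\rho$ and $2^{\widetilde O(1/\Delta)}\,n\poly\log(nd/\delta)$ gates.
\end{theorem}

In~\cite[Theorem 1.1]{BHN26}, both resources carry a factor $2^{\widetilde O(\Delta^{-5})}$. At $a=1$, the bound \eqref{eq:tester} becomes the $O(\Delta^{-1}\log(1/\delta))$ of~\cite{HM13}. By repeatedly testing the middle third of an interval that contains $\Fprod(\rho)$, one also estimates $\Fprod(\rho)$ to within $\vep$ from $O(\vep^{-2}\log(1/\vep\delta))$ copies. For $n=1$ this task is the estimation of the largest eigenvalue, where $O(\vep^{-2})$ copies were known to suffice at constant $\delta$~\cite{OW16}.

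The proof rests on a new bound for the probability $Z_k(\rho)$ that $k$ copies of $\rho$ are found in the symmetric subspace at every site.

\begin{theorem}[A sharp bound for the $k$-copy product test]\label{thm:sharp}
For every state $\rho$ and every $k\ge1$, with $F=\Fprod(\rho)$,
\begin{equation}
 Z_k(\rho)\le\prod_{j=1}^k\left(F+\frac{1-F}{j}\right).
\end{equation}
Bipartite maximally entangled states attain equality for every $k$.
\end{theorem}

In particular $F\le Z_k(\rho)^{1/k}\le F+(1+\log k)/k$. For $k=2$ the inequality follows from the exact curve of Beckey, Jeronimo and Wu~\cite{BJW26}, which builds on~\cite{SW22}. For larger $k$, She and Yuen~\cite{SY22} treated two parties, Weinbrenner et al.~\cite{WRG26} proved convergence in fixed dimension, and~\cite{BHN26} proved uniform convergence at a slower rate. Related dimension-free de Finetti theorems, in Hilbert--Schmidt norm, appear in~\cite{JWX26}.

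\paragraph{Agnostic Learning.} Our second result brings the number of copies down to linear in $nd$, while keeping the running time fixed-parameter tractable.

\begin{theorem}[A nearly optimal FPT learner]\label{thm:learner}
Problem 2 can be solved with
\begin{equation}
 O\!\left(\left(\frac{nd}{\vep}+\frac1{\vep^2}\log\frac1{\vep\delta}\right)\log\frac1\delta\right)
\end{equation}
copies of $\rho$ and $\bigl((nd)^2/\vep+2^{\widetilde O(1/\vep)}nd\bigr)\poly\log(nd/\vep\delta)$ gates.
\end{theorem}

Up to logarithms, the learner of~\cite[Theorem 1.2]{BHN26} uses $2^{\widetilde O(\vep^{-8})}(nd)^2$ copies and $2^{\widetilde O(\vep^{-8})}n^3d^2$ gates. In~\cite{BBK24}, and in its extension to qudits~\cite{BM26}, the exponent of $n$ depends on $\vep$. If running time is ignored, the observable-selection theorem of~\cite[Appendix A]{COPW26} applied to a net gives $\widetilde O(nd/\vep^2)$ copies.

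\paragraph{Optimality.} Standard techniques give nearly matching lower bounds, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\delta\le1/3$.
\begin{enumerate}[label=(\roman*)]
\item If $b>0$, $\Delta\le1/2$ and $d\ge1+1/b$, Problem 1 requires $\Omega\bigl(\frac{1-b}{\Delta^2}(1+a\log\frac1\delta)\bigr)$ copies.
\item If $\vep\le1/24$, Problem 2 requires $\Omega\bigl(nd/\vep+\vep^{-2}\log\frac1\delta\bigr)$ copies.
\end{enumerate}
\end{theorem}

For all thresholds covered by (i), our tester is therefore within a factor $O(\log(2a/\Delta))$ of optimal. For constant $\delta$, our learner is optimal up to a constant when $nd\ge\vep^{-1}\log(1/\vep)$. We do not know whether the remaining logarithms can be removed.

\subsection{Technical Overview}

\paragraph{Absorption.} Both results come from one operation, which takes the place of the random coloring and spectral projection of~\cite{BHN26}. Suppose a register holds $j$ copies and is symmetric at every site. Append a fresh copy of $\rho$ and measure whether all $j+1$ copies are symmetric at every site. If so, we say that the copy is \emph{absorbed}.

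As $j\to\infty$, the largest possible absorption probability tends to $F$. The usual proof of this needs $j\gg nd$. We show that the probability can fall by only $O(1/j^2)$ from one level to the next, whatever $n$ and $d$ are. The reason is that the term of order $1/j$ has a favorable sign. Summing over levels shows that the probability is at most $F+O(1/j)$ already at level $j$.

\subsubsection{The Testing Algorithm}
By Theorem~\ref{thm:sharp}, at $k=\widetilde O(1/\Delta)$ the values of $Z_k$ in the two cases have a large ratio. Both are exponentially small, so independent repetition is expensive. We instead average the product test over all $k$-subsets of $N=O(k/\Delta)$ copies and ask whether the resulting observable exceeds a threshold. This observable is a quantum U-statistic~\cite{GB10}. Thresholding an average of projectors is the idea behind the quantum OR lemma of Harrow, Lin and Montanaro~\cite{HLM17}.

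\subsubsection{The Learning Algorithm}
The learner first extracts a small \emph{seed} register whose absorption probability is close to $F$. It does this by exponential weights over subsets of copies, using the integral form of the pretty good measurement due to Beigi and Tomamichel~\cite{BT24}. The analysis is an online-to-batch argument~\cite{CCG04}. A related information-theoretic argument, for finitely many observables, is in~\cite[Appendix A]{COPW26}.

The learner then offers $O(nd/\vep)$ copies to the register, one at a time, and discards those that are not absorbed. We prove that the loss in quality is a supermartingale, even though failed attempts disturb the register. Finally it applies Hayashi's pure-state measurement~\cite{Hay98} at each site. Purification by symmetrization goes back to~\cite{BBD97}, and~\cite{BHN26} also enlarges a symmetric register one system at a time, in its implementation of Werner's cloner.

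\subsection{Use of AI Tools}
This manuscript, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\section{Preliminaries}

\subsection{Basic Notation}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The spectral projector of a Hermitian operator $A$ on an interval $J$ is $\one_J(A)$. Identity factors are omitted. Throughout,
\begin{equation}
 F:=\Fprod(\rho),\qquad c_j:=\frac1{j+1}.
\end{equation}
We count arbitrary one- and two-qubit gates, with qudits encoded in binary.

\begin{fact}\label{fact:binom}
For $\gamma\ge0$ and $\beta>0$, we have $\prod_{j=1}^k(1+\gamma/j)\le(1+\beta)^k(1+1/\beta)^\gamma$.
\end{fact}
\begin{proof}
The product equals $\binom{k+\gamma}{k}=\sum_{l=0}^k\binom{l+\gamma-1}{l}$. By the binomial series this is at most $x^{-k}(1-x)^{-\gamma}$ for $0<x<1$. Take $x=1/(1+\beta)$.
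\end{proof}

On positive definite operators, the inverse is operator decreasing, and the logarithm is operator increasing and operator concave~\cite[Chapter V]{Bha97}. For $A>0$ put $\Theta_s:=(sA+(1-s)I)^{-1}$, so that $\log A=\int_0^1s^{-1}(I-\Theta_s)\,ds$. Scalar integration gives the first relation below. Differentiating the formula for $\log A$ and using concavity gives the second, for every $H\ge0$:
\begin{equation}\label{eq:log}
 \int_0^1\Theta_sA\Theta_s\,ds=I,\qquad
 \log(A+H)\le\log A+\int_0^1\Theta_sH\Theta_s\,ds .
\end{equation}

A block encoding of $A$ is a unitary circuit whose block, with ancillas prepared and found in $\ket0$, equals $A$.

\begin{theorem}[Singular value transformation~\cite{GSLW19}]\label{thm:qsvt}
Let $\tau,\zeta\in(0,1/2]$. Given a block encoding of $A$, each of the following can be implemented at $O(\tau^{-1}\log(1/\tau\zeta))$ times its cost in gates and ancillas.
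\begin{enumerate}[label=(\roman*)]
\item If $0\le A\le I$: a measurement with accepting operator $g(A)$, where $0\le g\le1$, $g\le\zeta$ on $[0,\tau/2]$, and $g\ge1-\zeta$ on $[\tau,1]$.
\item If $\tau I\le A\le I$: a block encoding of an operator within $\zeta$ of $\frac\tau2A^{-1}$.
\item If $A^\dagger A\ge\tau^2I$: the isometry $A(A^\dagger A)^{-1/2}$, up to error $\zeta$.
\end{enumerate}
\end{theorem}

\subsection{The $k$-copy Product Test and Absorption}
In this subsection the sites may have different dimensions $d_i$. Let $Q_k$ be the projector onto $\cS_k:=\bigotimes_i\Sym^k(\C^{d_i})$, with $\cS_0=\C$, and let $Z_k(\rho):=\Tr[Q_k\rho^{\otimes k}]$. For a set $S$ of copies, $Q_S$ denotes $Q_{|S|}$ acting on those copies, and $Q_\varnothing=I$. For $S'\subseteq S$ and any product state $\pi$,
\begin{equation}\label{eq:order}
 \proj\pi^{\otimes S}\le Q_S\le Q_{S'}.
\end{equation}
With $d\pi$ the product of the Haar measures, we have (see~\cite{Har13})
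\begin{equation}\label{eq:haar}
 Q_j=\dim\cS_j\int\proj\pi^{\otimes j}\,d\pi,\qquad
 \frac{\dim\cS_{j+1}}{\dim\cS_j}=\prod_i\bigl(1+(d_i-1)c_j\bigr).
\end{equation}

A \emph{register of level $j$} is a state $\omega$ supported on $\cS_j$. It absorbs a copy of $\rho$ with probability $\Tr[Q_{j+1}(\omega\otimes\rho)]=\Tr[\omega E_j]$, where
\begin{equation}\label{eq:E}
 E_j:=\Tr_{j+1}[Q_{j+1}(I\otimes\rho)]=\dim\cS_{j+1}\int\bra\pi\rho\ket\pi\,\proj\pi^{\otimes j}\,d\pi .
\end{equation}
Comparing with \eqref{eq:haar} gives $E_j\le F\prod_i(1+(d_i-1)c_j)\,Q_j$. Hence
\begin{equation}\label{eq:limit}
 \limsup_{j\to\infty}\|E_j\|\le F.
\end{equation}

Finally, consider one site $V$ and a level $j\ge1$. On $\Sym^j(V)\otimes V$, let $P$ be the projector onto $\Sym^{j+1}(V)$. Let $R$ be the average, over $l\in[j]$, of the swap of copy $l$ with the last copy. Each of these swaps, compressed to $\Sym^j(V)\otimes V$, equals $R$. Decomposing the symmetric group $S_{j+1}$ into cosets of $S_j$ gives
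\begin{equation}\label{eq:coset}
 P=c_jI+(1-c_j)R,\qquad\text{equivalently}\qquad R=P-\tfrac1j(I-P).
\end{equation}

\section{A Nearly Optimal Tolerant Tester}

We first bound $Z_k$, and then turn the bound into a tester.

\subsection{A Sharp Bound for the $k$-copy Product Test}

\begin{lemma}\label{lem:pure}
If $\rho=\proj\psi$ is pure, then $\|E_{k-1}\|\le F+(1-F)/k$ for every $k\ge1$.
\end{lemma}
\begin{proof}
Define $M_j:\cS_j\to\cS_{j+1}$ by $M_j\Phi=Q_{j+1}(\Phi\otimes\psi)$, so that $M_j^\dagger M_j=E_j$. Let $j\ge1$ and let $\Phi\in\cS_j$ be a unit vector. Then $M_{j-1}^\dagger\Phi=(I\otimes\bra\psi)\Phi$. The squared norm of this vector is the expectation, in $\Phi\otimes\psi$, of the swap of copies $j$ and $j+1$. Compressing that swap at each site gives
\begin{equation}
 \|M_{j-1}^\dagger\Phi\|^2=\bra{\Phi\otimes\psi}\textstyle\bigotimes_iR^{(i)}\ket{\Phi\otimes\psi}.
\end{equation}
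By \eqref{eq:coset}, the operator $\bigotimes_iR^{(i)}$ equals $(-1/j)^m$ on the subspace where exactly $m$ of the projectors $P^{(i)}$ vanish. The subspace with $m=0$ is $\cS_{j+1}$. For $m=1$ the eigenvalue is negative, and for $m\ge2$ it is at most $j^{-2}$. Therefore
\begin{equation}
 \|M_{j-1}^\dagger\Phi\|^2\le\|M_j\Phi\|^2+j^{-2}\bigl(1-\|M_j\Phi\|^2\bigr).
\end{equation}
Maximizing over $\Phi$ yields $1-\|E_{j-1}\|\ge(1-j^{-2})(1-\|E_j\|)$. Iterate this from $j=k$ upward. By \eqref{eq:limit} and the identity $\prod_{j\ge k}(1-j^{-2})=1-1/k$, we obtain $1-\|E_{k-1}\|\ge(1-1/k)(1-F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For a pure state, $Q_k\psi^{\otimes k}=M_{k-1}\cdots M_0\,1$. So $Z_k\le\prod_{j=1}^k\|E_{j-1}\|$, and Lemma~\ref{lem:pure} applies.

For a mixed state $\rho$, let $\psi$ be a purification, and regard the purifying system as site $n+1$. Optimizing over that site first gives $\Fprod(\psi)=\max_\pi\|(\bra\pi\otimes I)\psi\|^2=\Fprod(\rho)$. The vector $(Q_k\otimes I)\psi^{\otimes k}$ is fixed when whole copies are permuted, and also when only their first $n$ sites are permuted. It is therefore symmetric at site $n+1$ as well, and $Z_k(\psi)=Z_k(\rho)$.

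A maximally entangled state of Schmidt rank $m$ purifies $I/m$. It thus has $F=1/m$ and $Z_k=\binom{k+m-1}km^{-k}=\prod_{j=1}^k\frac{j+m-1}{jm}$, which is equality.
\end{proof}

Each factor in Theorem~\ref{thm:sharp} is nondecreasing in $F$. Fact~\ref{fact:binom} with $\gamma=(1-b)/b$ and $\beta=\eta/b$ gives the form that we use.

\begin{corollary}\label{cor:Z}
If $F\le b\le1$ and $\eta>0$, then $Z_k(\rho)\le(b+\eta)^k(1+b/\eta)^{(1-b)/b}$.
\end{corollary}

\subsection{The Tolerant Testing Algorithm}

We may assume $b\ge a/2$. Otherwise we raise $b$ to $a/2$, which at most halves $\Delta$ and increases \eqref{eq:tester} by at most a constant factor.

\begin{parameterbox}
Set
\begin{gather}
 \eta:=\frac\Delta4,\qquad \ell:=3+\frac{1-b}b\log\Bigl(1+\frac b\eta\Bigr),\qquad k:=\Bigl\lceil\frac{4a\ell}\eta\Bigr\rceil,\\
 N:=k+\Bigl\lceil\frac{(1-b)k}\eta\Bigr\rceil,\qquad \tau:=\frac{e^{-\ell}}8(b+2\eta)^k,\qquad T:=\Bigl\lceil\frac4\ell\log\frac1\delta\Bigr\rceil .
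\end{gather}
On $N$ copies, define $U:=\binom Nk^{-1}\sum_{S\subseteq[N],\,|S|=k}Q_S$.
\end{parameterbox}

\begin{protocol}[Tolerant tester]\label{prot:tester}
On each of $T$ groups of $N$ copies, perform the measurement of Theorem~\ref{thm:qsvt}(i) for $U$, with threshold $\tau$ and $\zeta=e^{-\ell}/2$. Accept if more than half of the trials accept.
\end{protocol}

\begin{lemma}[One-trial bounds]\label{lem:trial}
If $F\le b$, then $\Tr[\rho^{\otimes N}\one_{(\tau/2,1]}(U)]\le e^{-\ell}/2$. If $F\ge a$, then $\Tr[\rho^{\otimes N}\one_{[0,\tau)}(U)]\le e^{-\ell}/2$.
\end{lemma}
\begin{proof}
Suppose $F\le b$. The mean of $U$ is $Z_k(\rho)$. By Markov's inequality and Corollary~\ref{cor:Z}, the first probability is at most
\begin{equation}
 \frac{2Z_k(\rho)}\tau\le16e^{2\ell-3}\Bigl(1-\frac\eta{b+2\eta}\Bigr)^k\le16e^{2\ell-3-k\eta/a}\le16e^{-2\ell-3}\le\frac{e^{-\ell}}2.
\end{equation}

Suppose $F\ge a$, and let $\pi$ attain $F$. The observable $K:=\sum_{l=1}^N\proj\pi_l$ has distribution $\mathrm{Bin}(N,F)$ in $\rho^{\otimes N}$. By \eqref{eq:order}, $U\ge U_\pi:=\binom Kk/\binom Nk$. Since the inverse is operator decreasing,
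\begin{equation}\label{eq:resolvent}
 \one_{[0,\tau)}(U)\le2\tau(\tau+U)^{-1}\le2\tau(\tau+U_\pi)^{-1}.
\end{equation}
The right side is a function of $K$, bounded by $2$. The binary relative entropy of $a-\eta$ from $a$ is at least $\eta^2/(2a(1-b))$, because $x(1-x)\le a(1-b)$ on $[a-\eta,a]$. The Chernoff bound thus gives
\begin{equation}
 \Pr[K<(a-\eta)N]\le\exp\Bigl(-\frac{N\eta^2}{2a(1-b)}\Bigr)\le e^{-2\ell}\le\frac{e^{-\ell}}8.
\end{equation}
If $K\ge(a-\eta)N$, then $1-a+\eta\le1-b$ and the choice of $N$ imply
\begin{equation}
 \frac{N-K}{N-k}\le(1-a+\eta)\Bigl(1+\frac k{N-k}\Bigr)\le1-a+2\eta .
\end{equation}
In that case $\frac{K-k}{N-k}\ge b+2\eta$, so $U_\pi=\prod_{l=0}^{k-1}\frac{K-l}{N-l}\ge(b+2\eta)^k$. The mean of the right side of \eqref{eq:resolvent} is therefore at most $e^{-\ell}/4+2\tau(b+2\eta)^{-k}=e^{-\ell}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
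By Lemma~\ref{lem:trial}, each trial of Protocol~\ref{prot:tester} errs with probability at most $e^{-\ell}$. As $\ell\ge3$, the majority errs with probability at most $2^Te^{-\ell T/2}\le e^{-\ell T/4}\le\delta$.

Both $a/\eta$ and $(1-b)/\eta$ are at least $4$, so
\begin{equation}
 NT=O\!\left(\frac{a(1-b)}{\Delta^2}\Bigl(\ell+\log\frac1\delta\Bigr)\right).
\end{equation}
From $a\le2b$ we get $a\ell\le3a+4(1-b)\log(2a/\Delta)$. This proves \eqref{eq:tester}.

The operator $U$ is a uniform average of unitaries, indexed by a set $S$ and one permutation of $S$ for each site. Preparing the uniform superposition of these labels, applying the labelled permutations, and undoing the preparation is a block encoding of $U$ with $\poly(N)\,n\log d$ gates. Moreover $k=O(\Delta^{-1}\log(2/\Delta))$, and $1/\tau\le8e^\ell(2/\Delta)^k=2^{\widetilde O(1/\Delta)}$. Theorem~\ref{thm:qsvt}(i) now gives the gate bound.
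\end{proof}

\section{A Nearly Optimal Fixed Parameter Tractable Learner}

\subsection{Overview of the Learning Algorithm}

By \eqref{eq:haar}, the operators $\dim\cS_j\,\proj{\widehat\pi}^{\otimes j}d\widehat\pi$ form a measurement on $\cS_j$, which we call the \emph{readout}. It is Hayashi's measurement at each site. By \eqref{eq:E}, its outcome on a register $\omega$ satisfies
\begin{equation}\label{eq:readout}
 \E\,\bra{\widehat\pi}\rho\ket{\widehat\pi}=\bigl(1+(d-1)c_j\bigr)^{-n}\Tr[\omega E_j]\ge(1-ndc_j)\Tr[\omega E_j].
\end{equation}
So it suffices to build a register of level about $ndF/\vep$ with absorption probability $F-O(\vep)$. We measure the quality of a register $\omega$ of level $j$ by its \emph{deficit}
\begin{equation}
 G(j,\omega):=\min\bigl\{F,\ F+25c_j-\Tr[\omega E_j]\bigr\}.
\end{equation}
Section~\ref{sec:growth} raises the level without increasing the expected deficit. Section~\ref{sec:seed} produces an initial register of small deficit. The parameters $N,k,T$ are chosen anew in this section.

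\subsection{Growth by Absorption}\label{sec:growth}

\begin{protocol}[Growth step]\label{prot:growth}
Given a register of level $j$, append a copy of $\rho$ and measure $\{Q_{j+1},I-Q_{j+1}\}$. On the first outcome keep all $j+1$ copies. On the second outcome discard the appended copy.
\end{protocol}

Since $Q_{j+1}$ commutes with $Q_j\otimes I$, the result is a register of level $j+1$ or $j$. We cannot analyze this step by purifying $\rho$, because the algorithm has no access to the purifying system. We use the following lemma instead. It says that two successive absorptions are almost positively correlated.

\begin{lemma}[Two absorptions]\label{lem:two}
Let $\omega$ be a register of level $j\ge1$. Put $c=c_j$, $e=\Tr[\omega E_j]$ and $e^{(2)}=\Tr[Q_{j+2}(\omega\otimes\rho\otimes\rho)]$. Then
\begin{equation}
 \Tr[\omega E_j^2]\le e^{(2)}+5c^2e+18c^3 .
\end{equation}
In particular, if $e\ge25c$, then $\Tr[\omega E_j^2]\le e^{(2)}+6c^2e$.
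\end{lemma}

\begin{proof}
Call the two fresh copies $A$ and $B$, and write $\Lambda(O):=\Tr[(\omega\otimes\rho\otimes\rho)O]$. We expand $\Tr[\omega E_j^2]$ in powers of $c$, and control the first-order term by two nonnegative quantities.

\medskip\noindent\textit{One site.}
Work on $\Sym^j(V)\otimes V_A\otimes V_B$. Let $P_A,R_A$ and $P_B,R_B$ be the operators of \eqref{eq:coset} for the two fresh copies. Let $X$ swap $V_A$ and $V_B$, and let $p$ project onto $\Sym^{j+2}(V)$. All these operators commute with $p$ and act as the identity on its range. Define the projectors $u:=P_A-p$ and $v:=P_B-p$. The coset decomposition gives
\begin{equation}
 (j+2)p=P_A(I+jR_B+X)=(j+1)P_AP_B+P_AX .
\end{equation}
Hence
\begin{equation}\label{eq:uv}
 P_AP_B=p-c\,uX,\qquad uv=-c\,uX .
\end{equation}

\medskip\noindent\textit{All sites.}
Put $Q_A=P_A^{\otimes n}$, $Q_B=P_B^{\otimes n}$ and $\mathbf X=X^{\otimes n}$. Then $\Lambda(Q_A)=\Lambda(Q_B)=e$ and $\Lambda(Q_AQ_B)=\Tr[\omega E_j^2]$. Split the space into \emph{sectors} according to the set of sites at which $p$ vanishes. Let $\Pi_m$ project onto the sectors where this set has size $m$, so that $\Lambda(\Pi_0)=e^{(2)}$. By \eqref{eq:uv},
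\begin{equation}
 Q_AQ_B=\sum_{m\ge0}(-c)^m\,\Pi_mQ_A\mathbf X,\qquad \Pi_mQ_A\mathbf X=Q_A(\Pi_m\mathbf X)Q_B .
\end{equation}
Cauchy--Schwarz gives $|\Lambda(Q_AOQ_B)|\le\|O\|e$ for every operator $O$. Apply this to the sum of the terms with $m\ge2$, and to $g:=\re\Lambda(\Pi_1Q_A\mathbf X)$. We get
\begin{equation}\label{eq:g}
 \Tr[\omega E_j^2]\le e^{(2)}-cg+c^2e,\qquad |g|\le e.
\end{equation}
It remains to prove $g\ge-4ce-18c^2$.

\medskip\noindent\textit{Two nonnegative quantities.}
For a one-site projector $O$, write $H(O):=\sum_i(I-O)^{(i)}\prod_{l\ne i}O^{(l)}$, which is again a projector. Define $Y':=H(P_A)\,\mathbf X\,H(P_A)=H(P_A)H(P_B)\mathbf X$. Tracing out $B$ gives
\begin{equation}
 \Lambda(Y')=\Tr\bigl[(\omega\otimes\rho)\,H(P_A)(I\otimes\rho)H(P_A)\bigr]\ge0 .
\end{equation}

For the second quantity, work on the larger one-site space $V^{\otimes j}\otimes V_A\otimes V_B$. Let $q$ symmetrize the first $j$ copies. Let $\alpha_A:=cI+(1-c)(1\,A)$, where $(1\,A)$ swaps copy $1$ with $A$, and define $\alpha_B$ likewise. Then $q\alpha_Aq=P_A$ and $q\alpha_Bq=P_B$. Set $y:=q\alpha_A(I-q)\alpha_Bq$, so that $\|y\|\le1$, and
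\begin{equation}
 Y:=Q_j\,\alpha_A^{\otimes n}H(q)\,\alpha_B^{\otimes n}Q_j=\sum_iy^{(i)}\prod_{l\ne i}(P_AP_B)^{(l)} .
\end{equation}
The operator $\widetilde\rho:=\Tr_A[\alpha_A^{\otimes n}(I\otimes\rho)]$ is Hermitian, and so $\Lambda(Y)=\Tr[\omega\,\widetilde\rho H(q)\widetilde\rho]\ge0$.

Since $(1\,A)(1\,B)=(1\,B)X$, equation \eqref{eq:coset} gives
\begin{equation}
 y=(1-c)^2(R_BX-R_AR_B)=(1-c)(P_B-cI)X-(P_A-cI)(P_B-cI).
\end{equation}
Thus $y$ vanishes on the range of $p$. On the kernel of $p$, by \eqref{eq:uv},
\begin{equation}\label{eq:y}
 y=vX+c\,(u+v+uX-vX-X)-c^2(I-X).
\end{equation}
As $c\le1/2$, this implies $\|y-vX\|\le6c$.

\medskip\noindent\textit{Comparison in each sector.}
We claim that
\begin{equation}\label{eq:compare}
 \bigl\|Y+cY'-(1-2c)\Pi_1Q_B\mathbf X-c\,\Pi_1(Q_A+Q_B)\bigr\|\le18c^2 .
\end{equation}
Every operator here preserves the sectors, so we check one sector at a time. We display only the $m$ sites at which $p$ vanishes.
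\begin{itemize}
\item If $m=0$, all terms vanish.
\item If $m=1$, then $Y=y$ and $Y'=(I-u)(I-v)X=X-uX-vX-cu$. By \eqref{eq:y},
\[
 Y+cY'=(1-2c)vX+c(u+v)-c^2(I-X+u),
\]
and the last term has norm at most $3c^2$.
\item If $m=2$, put $O:=vX\otimes uX+uX\otimes vX$. Then $Y=-c(y\otimes uX+uX\otimes y)$ is within $12c^2$ of $-cO$. The product $H(P_A)H(P_B)$ is the sum of $(I-u)(I-v)\otimes uv$, of $(I-u)v\otimes u(I-v)$, and of the two terms with the sites exchanged. Since $\|uv\|\le c$, the operator $Y'$ is within $6c$ of $O$. So $\|Y+cY'\|\le18c^2$.
\item If $m\ge3$, then $\|Y\|\le mc^{m-1}$. Each of the $m^2$ terms of $Y'$ contains at least $m-2$ factors $uv$. So $\|Y+cY'\|\le m(m+1)c^{m-1}\le12c^2$.
\end{itemize}
This proves \eqref{eq:compare}. The operator $\Pi_1Q_B\mathbf X$ is the adjoint of $\Pi_1Q_A\mathbf X$, so applying $\re\Lambda$ gives
\begin{equation}
 0\le\Lambda(Y)+c\Lambda(Y')\le(1-2c)g+2ce+18c^2 .
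\end{equation}
With $|g|\le e$ we obtain $g\ge-4ce-18c^2$. Substituting in \eqref{eq:g} completes the proof.
\end{proof}

\begin{lemma}[The deficit is a nonnegative supermartingale]\label{lem:super}
Every register has $G(j,\omega)\ge0$. If a growth step turns $(j,\omega)$ into $(j',\omega')$, then $\E\,G(j',\omega')\le G(j,\omega)$.
\end{lemma}
\begin{proof}
Put $\mu_j:=\|E_j\|-25c_j$, and note that $c_j-c_{j+1}\ge c_j^2/2$. Suppose $\mu_j>0$, which forces $j\ge1$. Apply Lemma~\ref{lem:two} to a top eigenvector of $E_j$. Since $e^{(2)}\le\|E_{j+1}\|e$, we get $\|E_j\|\le\|E_{j+1}\|+6c_j^2$, and hence $\mu_{j+1}\ge\mu_j$. The sequence is then nondecreasing from $j$ on, so $\mu_j\le F$ by \eqref{eq:limit}. Thus $\mu_j\le F$ for all $j$, which is the first claim.

The second claim is trivial if $G(j,\omega)=F$. Otherwise $e>25c$, in the notation of Lemma~\ref{lem:two}. Let $e':=\Tr[\omega'E_{j'}]$. Summing over the two outcomes of the step,
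\begin{align}
 \E\,e'&=e^{(2)}+\Lambda\bigl((I-Q_A)Q_B(I-Q_A)\bigr)\notag\\
 &=e^{(2)}+e-2\Tr[\omega E_j^2]+\Lambda(Q_AQ_BQ_A)\notag\\
 &\ge e-2\bigl(\Tr[\omega E_j^2]-e^{(2)}\bigr)\ \ge\ e-12c^2e,
\end{align}
where we used $Q_AQ_BQ_A\ge\Pi_0$. The level rises with probability $e$, so $\E\,c_{j'}\le c-c^2e/2$. Therefore $\E\,G(j',\omega')\le F+25\,\E\,c_{j'}-\E\,e'\le F+25c-e=G(j,\omega)$.
\end{proof}

\subsection{The Seed Register}\label{sec:seed}

The seed uses a rough estimate $f$ of $F$, which the tester will supply.

\begin{parameterbox}
Given $0<\xi\le f\le1$, set
\begin{equation}
 \beta:=\frac\xi f,\quad\gamma:=\frac{50}f,\quad N:=\Bigl\lceil\frac{51}{\xi^2}\log\Bigl(1+\frac1\xi\Bigr)\Bigr\rceil,\quad K_0:=\lceil4fN\rceil,\quad k:=\lceil2\beta K_0\rceil .
\end{equation}
Then $k\le8\xi N+3\le9\xi N$. Let $w_j:=\beta^j\prod_{l=1}^j(1+\gamma/l)^{-1}$ for $0\le j\le k$, and $w_j:=0$ for $j>k$. On $t$ copies, define
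\begin{equation}
 W_t:=\sum_{S\subseteq[t]}w_{|S|}Q_S\ge I,\qquad\Theta_s:=(sW_t+(1-s)I)^{-1}.
\end{equation}
\end{parameterbox}

\begin{protocol}[Seed]\label{prot:seed}
Draw $t$ uniformly from $\{0,\dots,N-1\}$. Apply to $\rho^{\otimes t}$ the instrument whose branch $S\subseteq[t]$ is
\[
 \sigma\longmapsto w_{|S|}\int_0^1Q_S\Theta_s\,\sigma\,\Theta_sQ_S\,ds .
\]
On outcome $S$, keep the copies in $S$ as a register $\omega$ of level $j=|S|$.
\end{protocol}

The branches sum to a trace-preserving map by the first relation in \eqref{eq:log}.

\begin{lemma}[Quality of the seed]\label{lem:seed}
If $f\le F\le4f$, the seed satisfies $\E\,G(j,\omega)\le26\xi$.
\end{lemma}
\begin{proof}
Write $e=\Tr[\omega E_j]$ and $L_t:=\Tr[\rho^{\otimes t}\log W_t]$, so that $L_0=0$. We have
\begin{equation}
 W_{t+1}=W_t\otimes I+\sum_{S\subseteq[t]}w_{|S|+1}Q_{S\cup\{t+1\}},\qquad w_{j+1}\le\frac{\beta w_j}{1+\gamma c_j}.
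\end{equation}
The second relation in \eqref{eq:log} therefore gives
\begin{align}
 L_{t+1}-L_t&\le\sum_{S\subseteq[t]}\frac{\beta w_{|S|}}{1+\gamma c_{|S|}}\int_0^1\Tr\bigl[Q_{S\cup\{t+1\}}(\Theta_s\rho^{\otimes t}\Theta_s\otimes\rho)\bigr]ds\notag\\
 &=\beta\,\E\Bigl[\frac e{1+\gamma c_j}\Bigm|t\Bigr].
\end{align}
The equality uses $Q_{S\cup\{t+1\}}=Q_SQ_{S\cup\{t+1\}}Q_S$. Averaging over $t$,
\begin{equation}\label{eq:online}
 \E\,\frac e{1+\gamma c_j}\ge\frac{L_N}{\beta N}.
\end{equation}

To bound $L_N$ from below, let $\pi$ attain $F$ and let $K:=\sum_{l=1}^N\proj\pi_l$. By \eqref{eq:order}, $W_N\ge\sum_{i=0}^kw_i\binom Ki$. For an integer $0\le x\le K_0$, Markov's inequality gives
\begin{equation}
 \sum_{i=0}^k\beta^i\binom xi=(1+\beta)^x\Pr\Bigl[\mathrm{Bin}\bigl(x,\tfrac\beta{1+\beta}\bigr)\le k\Bigr]\ge\frac12(1+\beta)^x .
\end{equation}
The sum on the left is nondecreasing in $x$. Using Fact~\ref{fact:binom} and $2\le1+1/\beta$, we conclude that
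\begin{equation}
 W_N\ge(1+\beta)^{\min\{K,K_0\}-k}\,(1+1/\beta)^{-\gamma-1}.
\end{equation}
Since $K_0\ge FN$ and $K$ is binomial, $\E\min\{K,K_0\}\ge FN-\sqrt N$. Operator monotonicity of the logarithm, with $\beta-\beta^2/2\le\log(1+\beta)\le\beta$, now yields
\begin{equation}\label{eq:LN}
 \frac{L_N}{\beta N}\ge F-\frac{\beta F}2-\frac1{\sqrt N}-\frac kN-\frac{(\gamma+1)\log(1+1/\beta)}{\beta N}\ge F-13\xi .
\end{equation}
The four losses are at most $2\xi$, $\xi$, $9\xi$ and $\xi$, respectively.

Finally, $\gamma F\ge50$ and $0\le G\le F$, so every register satisfies
\begin{equation}
 F-\frac e{1+\gamma c_j}=\frac{(F+25c_j-e)+(\gamma F-25)c_j}{1+\gamma c_j}\ge\frac{G+\gamma c_jF/2}{1+\gamma c_j}\ge\frac G2 .
\end{equation}
Take expectations and apply \eqref{eq:online} and \eqref{eq:LN}.
\end{proof}

\subsection{Implementing the Seed, the Growth Steps and the Readout}

\begin{lemma}\label{lem:impl}
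Consider the experiment consisting of the seed, $T$ growth steps and the readout. It can be implemented with
\[
 \bigl(2^{\widetilde O(1/\xi)}+T\bigr)\,nd\poly\log(ndT/\xi)
\]
gates and no additional copies, so that the output can be coupled to the ideal output to lie within trace distance $\xi$ of it, except with probability $1/10$.
\end{lemma}
\begin{proof}
\textit{The seed.}
Let $\Gamma:=(N+1)^k=2^{\widetilde O(1/\xi)}$. There are at most $\Gamma$ sets of nonzero weight, and each weight is at most $1$. So $I\le W_t\le\Gamma I$. For a small absolute constant $\zeta$, put
\begin{equation}
 C:=\sum_S\sqrt{w_{|S|}}\,\ket S\otimes Q_S,\qquad h:=\lceil2\Gamma^2/\zeta\rceil,\qquad \mathcal V:=\frac1{\sqrt h}\sum_{l=1}^h\ket l\otimes C\Theta_{l/h}.
\end{equation}
We have $\|C\|^2\le\Gamma$, $\|\Theta_s\|\le1$ and $\|\partial_s\Theta_s\|\le\Gamma$. Hence, for every $0\le O\le I$ acting on the label $S$ and the copies, the Riemann sum $\mathcal V^\dagger O\mathcal V$ is within $\zeta$ of $\int_0^1\Theta_sC^\dagger OC\Theta_s\,ds$. In particular $\|\mathcal V^\dagger\mathcal V-I\|\le\zeta$. The polar isometry of $\mathcal V$, followed by a measurement of $S$, therefore reproduces the instrument up to error $O(\zeta)$.

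Each $Q_S$ is an average of permutations. So $C/\sqrt\Gamma$ and $\sum_l\proj l\otimes\Theta_{l/h}^{-1}/\Gamma$ have block encodings with $\poly(\Gamma)\,n\log d$ gates. Theorem~\ref{thm:qsvt}(ii) gives a block encoding of $\mathcal V/(2\sqrt\Gamma)$ up to error $\zeta/\sqrt\Gamma$. Part (iii) then applies the polar isometry up to error $O(\zeta)$. The total is $\poly(\Gamma)\,n\log d$ gates.

\medskip\noindent\textit{The growth steps.}
Store each site of the register in the occupation basis $\ket m=\ket{m_0,\dots,m_{d-1}}$, using $d$ binary counters. The inclusion of $\Sym^{j+1}(\C^d)$ in $\Sym^j(\C^d)\otimes\C^d$ is
\begin{equation}
 \ket m\longmapsto\sum_x\sqrt{\frac{m_x}{j+1}}\,\ket{m-\mathbf e_x}\ket x .
\end{equation}
Let $J$ be the unitary that first, controlled on $m$, rotates a qudit from $\ket0$ to $\sum_x\sqrt{m_x/(j+1)}\ket x$, and then decrements counter $x$. It consists of $O(d)$ two-level rotations and arithmetic operations, and $J\ket m\ket0$ is the inclusion above.

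To perform a growth step, apply $J^\dagger$ at every site and measure whether all $n$ qudits are in $\ket0$. If they are not, apply $J$ at every site. In both cases discard the qudits. The same circuit loads the seed into the counters, one copy at a time. With error $\zeta/(k+T)$ per step, each of these at most $k+T$ steps costs $nd\poly\log(ndT/\xi)$ gates.

\medskip\noindent\textit{The readout.}
Apply to each counter the isometry $\ket m\mapsto\sqrt{e^{-s}s^m/m!}\,e^{-\mathrm im\vartheta}$ into $L^2(ds\,d\vartheta/2\pi)$, and measure $\sqrt s\,e^{\mathrm i\vartheta}$. This is heterodyne detection. At one site the outcome $z\in\C^d$ has measurement density proportional to $e^{-\|z\|^2}\proj z^{\otimes j}$. Returning $z/\|z\|$ at every site is therefore the readout.

Since $m\le k+T$, a grid with $\poly(ndT/\xi)$ cells approximates these wave functions in $L^2$ to any prescribed inverse-polynomial error. It determines $z/\|z\|$ to such an error too, outside the unlikely event that $\|z\|$ is inverse-polynomially small. On the grid, the angular factor is a Fourier transform. The radial factor is prepared by the method of Grover and Rudolph~\cite{GR02}, which needs logarithmically many evaluations of the distribution function $1-e^{-s}\sum_{l\le m}s^l/l!$. Each of the $nd$ counters thus costs $(k+T)\poly\log(ndT/\xi)$ gates.
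\end{proof}

\subsection{The FPT Learning Algorithm}

\begin{parameterbox}
Set
\begin{gather}
 \vep_0:=\frac\vep3,\qquad\theta:=\frac{\vep_0}{20},\qquad\xi:=\frac\theta{260},\\
 T:=\Bigl\lceil\frac{4nd}\theta\Bigr\rceil,\qquad l_0:=\Bigl\lceil\log_2\frac1{\vep_0}\Bigr\rceil,\qquad r:=\Bigl\lceil\log_2\frac3\delta\Bigr\rceil .
\end{gather}
\end{parameterbox}

\begin{protocol}[Closest product state learner]\label{prot:learner}\leavevmode
\begin{enumerate}
\item For $l=1,\dots,l_0$, run the tester with thresholds $(2^{-l},2^{-l-1})$ and failure probability $\delta/(3l_0)$. At the first acceptance set $f:=2^{-l-1}$ and go to step 2. If no test accepts, return $\ket0^{\otimes n}$.
\item In each of $r$ independent trials, prepare a seed with parameters $\xi$ and $f$, perform $T$ growth steps, and record the readout as a candidate.
\item On fresh copies, estimate the fidelity of each candidate with $\rho$ to within $\vep_0/2$, with failure probability $\delta/(3r)$. Return the candidate with the highest estimate.
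\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:learner}]
If $F\le\vep_0$, every output is correct, so assume $F>\vep_0$. Except with probability $\delta/3$, every test in step 1 whose promise holds answers correctly. Then some test accepts, because $F>2^{-l_0}$. Acceptance at $l$ implies $F>f$. Rejection at $l-1$, or $F\le1$ when $l=1$, implies $F\le4f$. Also $f\ge\vep_0/4\ge\xi$ in every run.

Consider one ideal trial, and let $G_t$ be the deficit after $t$ growth steps. Lemma~\ref{lem:seed} gives $\E\,G_0\le\theta/10$. By Lemma~\ref{lem:super} and the maximal inequality for nonnegative supermartingales,
\begin{equation}
 \Pr[G_t\ge\theta\text{ for some }t\le T]\le\frac1{10}.
\end{equation}
While $G_t<\theta$, the absorption probability exceeds $F-\theta\ge F/2$. Comparison with $\mathrm{Bin}(T,F/2)$ shows that the deficit stays below $\theta$ and fewer than $FT/4$ copies are absorbed with probability at most $e^{-FT/16}\le e^{-10}$.

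Condition on a history that avoids both events. By \eqref{eq:readout},
\begin{equation}
 \E\,\bra{\widehat\pi}\rho\ket{\widehat\pi}\ge\Bigl(1-\frac{4nd}{FT}\Bigr)(F-\theta)\ge F-2\theta .
\end{equation}
The variable $F-\bra{\widehat\pi}\rho\ket{\widehat\pi}$ is nonnegative, so it exceeds $\vep_0$ with probability at most $2\theta/\vep_0=1/10$. By Lemma~\ref{lem:impl}, an implemented trial therefore has fidelity at least $F-\vep_0-\xi$ with probability more than $1/2$.

Some trial succeeds except with probability $\delta/3$, and all estimates in step 3 are accurate except with probability $\delta/3$. The output then has fidelity at least $F-2\vep_0-\xi\ge F-\vep$.

By \eqref{eq:tester}, step 1 uses $\sum_{l\le l_0}O(4^l+2^l\log(3l_0/\delta))=O(\vep^{-2}\log(1/\delta))$ copies. Step 2 uses at most $r(N+T)$ copies, where $N=O(\vep^{-2}\log(1/\vep))$ and $T=O(nd/\vep)$. Step 3 uses $O(r\vep^{-2}\log(r/\delta))$ copies, each measured with $\widetilde O(nd)$ gates. These add up to the stated number of copies. The gate bound follows from Theorem~\ref{thm:tester} and Lemma~\ref{lem:impl}.
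\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If $\rho=\sigma\otimes\proj0^{\otimes(n-1)}$, then $\Fprod(\rho)$ is the largest eigenvalue of $\sigma$. Except in the last step we use states of this form and specify only $\sigma$. Let $N$ be the number of copies used.

\paragraph{Testing: a biased coin.}
Let $\sigma$ be diagonal, with first entry $a$ or $b$ and the remaining weight spread evenly. Since $d-1\ge1/b$, the first entry is the largest. Distinguishing the two states amounts to distinguishing coins of bias $a$ and $b$. Their Bhattacharyya coefficient $\kappa=\sqrt{ab}+\sqrt{(1-a)(1-b)}$ must therefore satisfy $\kappa^{2N}\le4\delta(1-\delta)$. Now
\begin{equation}
 1-\kappa^2=\frac{\Delta^2}{\bigl(\sqrt{a(1-b)}+\sqrt{b(1-a)}\bigr)^2}\le\frac{\Delta^2}{a(1-b)}\le\Delta\le\frac12 .
\end{equation}
So $-\log\kappa^2\le2\Delta^2/(a(1-b))$, and $N=\Omega(a(1-b)\Delta^{-2}\log(1/\delta))$. This proves (i) when $a>1/4$.

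\paragraph{Testing: a hidden direction.}
For $a\le1/4$ it remains to show $N=\Omega(\Delta^{-2})$. Put $m=\lfloor1/b\rfloor$ and $s=\Delta/((m-1)b)\le2\Delta$. On $\C^m$, let $\sigma_v=(1-s)I/m+s\proj v$ for a Haar-random unit vector $v$. The channel $\sigma\mapsto mb\,\sigma\oplus(1-mb)\Tr\sigma$ sends $I/m$ and $\sigma_v$ to states with largest eigenvalues $b$ and $a$. A tester therefore forces $\overline\sigma:=\E_v\,\sigma_v^{\otimes N}$ to satisfy $\|\overline\sigma-(I/m)^{\otimes N}\|_1\ge2/3$.

Let $x=m|\langle v|v'\rangle|^2$ for independent $v,v'$. Then $\E\,x^l=m^l/\binom{m+l-1}l\le l!$ and $m\Tr[\sigma_v\sigma_{v'}]=1-s^2+s^2x$. If $Ns^2<1$, Cauchy--Schwarz gives
\begin{equation}
 \frac49\le m^N\Tr\overline\sigma^2-1\le\E\,e^{Ns^2x}-1\le\frac{Ns^2}{1-Ns^2}.
\end{equation}
In every case $Ns^2\ge4/13$, so $N\ge1/(13\Delta^2)$. This completes (i).

\paragraph{Learning.}
No product state is $\vep$-optimal for both $\sigma=\operatorname{diag}(\frac12+2\vep,\frac12-2\vep)$ and $\sigma=\operatorname{diag}(\frac12-2\vep,\frac12+2\vep)$, because its two fidelities sum to at most $1$. A learner thus distinguishes these two coins, and the coin bound gives $N=\Omega(\vep^{-2}\log(1/\delta))$.

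For the term $nd/\vep$ we apply the moment argument for pure-state estimation (see~\cite{Har13}) at every site. Let the input be a Haar-random product state $\pi$, let $M$ be the learner's measurement, and put $s=\lfloor1/\vep\rfloor\ge24$. Correctness gives $\E|\langle\widehat\pi|\pi\rangle|^{2s}\ge\frac12(1-\vep)^s\ge\frac18$. By \eqref{eq:haar} and $Q_{N+s}\le Q_N\otimes I$,
\begin{equation}
 \E|\langle\widehat\pi|\pi\rangle|^{2s}=\frac{\int\Tr[(M(d\widehat\pi)\otimes\proj{\widehat\pi}^{\otimes s})Q_{N+s}]}{\dim\cS_{N+s}}\le\frac{\dim\cS_N}{\dim\cS_{N+s}}\le\exp\Bigl(-\frac{ns(d-1)}{N+s+d}\Bigr).
\end{equation}
Hence $N+s+d\ge ns(d-1)/3$. As $d\le ns(d-1)/12$, we get $N+s\ge ns(d-1)/4$. The first bound shows $s=O(N)$, so $N=\Omega(nd/\vep)$. This proves (ii). \qed

\end{document}
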